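# Sampling from Set Intervals in Linear Space Below the Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given nonnegative weights on the subsets of an $n$-element set, we wish to answer queries that name two sets $A\subseteq B$ and ask for a random set between them, drawn in proportion to its weight. Lehtinen and Koivisto (2026) answer such a query in time $O(2^{n/3})$ using linear, $O(2^n)$, storage. We lower the time to $O(2^{5n/16})$ in expectation, for all weights and all queries, while adding only $o(2^n)$ bits to their tables. The samples are exact and independent. Preprocessing takes time $4^n n^{O(1)}$, and an exponent below $1/3$ remains possible with preprocessing time $O(2^{(1+\eta)n})$ for any fixed $\eta>0$. Our main tool is a structure of sublinear size that finds the heaviest set in an interval. For the case $A=\emptyset$, which is the one needed in block covers, we obtain expected time $O(n^3)$ with linear storage and $O(n2^n)$ preprocessing.

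## 1 INTRODUCTION

Let $V$ be a set of $n$ elements, and let every $S\subseteq V$ carry a weight $f(S)\ge 0$. Two sets $A\subseteq B\subseteq V$ determine the *interval* $[A,B]:=\{S: A\subseteq S\subseteq B\}$, of total weight

$$f[A,B]:=\sum_{A\subseteq S\subseteq B}f(S).$$

An *interval sampling query* specifies an interval of positive weight and asks for a member $S$ drawn with probability $f(S)/f[A,B]$. With the sums of all $3^n$ intervals at hand, this takes $O(n)$ time. We ask how fast it can be done when the storage must stay proportional to the input size $2^n$.

The question comes from Bayesian learning of Bayesian networks, where one repeatedly samples parent sets under constraints. Viinikka et al. (2020) handle a variant of the problem in $O(n)$ time per sample with $O(3^n)$ storage. Lehtinen and Koivisto (2026) cover a large weighted set family by the power sets of small blocks, and so need a sampler for each block that uses little memory. Their Theorem 4 gives time $O(2^{n/3})$ from just $f$ and its two zeta transforms. The exponent arises because an interval sum can be expanded over $A$, over $B\setminus A$, or over $V\setminus B$, and one of these sets has at most $n/3$ elements. The same three-way expansion solves the task *Snake Escaping* of the 2018 Japanese Olympiad in Informatics.

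Intervals are also the queries of the *partial match* problem (Charikar et al., 2002). Much of that literature concerns databases far smaller than $2^n$ (e.g., Gajulapalli et al., 2026). For arbitrary databases, Ye (2026a, Theorem 1.3) supports both insertions and counting queries with an exponent arbitrarily close to $1/3$, using depth-2 linear circuits. Further circuits for partial match, aimed at arithmetic problems such as Subset Sum, are due to Li and Ye (2026) and Ye (2026b). We know of no earlier structure of size $O(2^n)$ with a query exponent below $1/3$ on all inputs, even for deciding whether $f[A,B]>0$.

We show that the exponent can be lowered. Our main result, Theorem 10, is an exact sampler with expected time $O(2^{5n/16})$ that stores $o(2^n)$ bits besides $f$ and its zeta transforms. Its preprocessing time is roughly quadratic in the input size. Corollary 11 brings the preprocessing exponent arbitrarily close to linear while keeping the query exponent below $1/3$. For intervals $[\emptyset,B]$, Theorem 12 replaces the exponential query time by a polynomial one, at no asymptotic cost in storage or preprocessing.

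Our approach starts from maxima instead of sums. Remembering the heaviest set of one interval gives an upper bound on every weight in that interval. A later query can therefore skip any part that lies inside a remembered interval with a smaller maximum. This idea is due to Larsen and Williams (2017), who store all-zero submatrices to speed up Boolean matrix–vector multiplication. In our setting it meets two obstacles: the list of remembered intervals is too long to read, and testing a set against the list costs more than looking up its weight. We overcome the first with many short lists, each attached to a product of Hamming spheres. We overcome the second by testing whole subintervals at once, with the work shared in a trie of truncated lists.

Section 2 fixes the model. Section 3 develops the structure for maxima, and Section 4 derives approximate counting and exact sampling from it.

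## 2 PRELIMINARIES

### 2.1 INTERVALS AND THE MODEL OF COMPUTATION

For an interval $I=[A,B]$ we write $f[I]$ for $f[A,B]$. The elements of $B\setminus A$ are *free*, the other elements of the ground set are *fixed*, and $|B\setminus A|$ is the *dimension* of $I$. A *ranking* is a total order on $2^V$ in which two sets can be compared in time polynomial in $n$. Given a ranking, $\operatorname{top}(I)$ denotes the greatest member of $I$.

We use a random access machine with $\Theta(n)$-bit words. Arithmetic operations and comparisons on weights take unit time, as does drawing a uniform random variable. These are the operations used by Lehtinen and Koivisto (2026). Everything we store besides $f$ and its zeta transforms is discrete and is measured in bits.

The notation $O^*$ hides factors polynomial in $n$, and logarithms are binary. Our randomized constructions always produce a correct structure, and only their running time is random. Storage bounds refer to the finished structure, and preprocessing may use more memory.

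### 2.2 EXACT INTERVAL SUMS

The zeta transforms $\underline F(T):=f[\emptyset,T]$ and $\bar F(T):=f[T,V]$ can be tabulated in time $O(n2^n)$. By inclusion and exclusion,

$$f[A,B]=\sum_{X\subseteq A}(-1)^{|X|}\underline F(B\setminus X)=\sum_{X\subseteq V\setminus B}(-1)^{|X|}\bar F(A\cup X); \tag{1}$$

see Lehtinen and Koivisto (2026, proof of Theorem 4). The shorter sum gives the weight of an $s$-dimensional interval in time $O(2^{(n-s)/2})$. This meets our target when $s\ge 3n/8$, so the difficulty lies in the smaller dimensions.

## 3 THE TOP ALGORITHM

Throughout this section we fix an arbitrary ranking. Section 3.1 gives a filter for an abstract problem about boxes. Section 3.2 covers intervals by such boxes, Section 3.3 assembles the data structure, and Section 3.4 sets its parameters.

### 3.1 FILTERING A BOX

Let $m$ be a constant, and let $R_1,\dots,R_m$ be sets of size $r$. A *point* is a member of $R_1\times\dots\times R_m$. A *box* is a product of $m$ *sides*, the $i$th of which is a $w$-element subset of $R_i$. We assume $2\le w\le r\le w^2$ and put

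$$\rho:=r/w,\qquad \theta:=\frac{\log\rho}{\log w}\in[0,1].$$

The points have distinct values $v(y)$ in a totally ordered set. The *peak* of a box $Q$ is its point of largest value, and $v(Q)$ is that value. A *record* of a box consists of its description, its peak, and its value. We assume that points and records take $O(n)$ bits. We also assume that testing membership in a side, comparing two stored values, and listing the next point of a box take polynomial time.

Given a box, we want a small set of points that contains its peak, and we want it without evaluating any point. The desired reduction factor is $G=2^J$, where $J=O(n)$ is a positive integer and $G\le w^m$. Put $C:=2(m+1)J$ and $M:=\lceil G\rho^m\rceil$.

**Algorithm FILTER**

**F0** Store in advance the records of a sequence of boxes $Q_1,\dots,Q_M$.

**F1** Given a box $Q$, let $Y$ be the set of its points. Execute F2 and F3 for $g=2,4,\dots,G$.

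**F2** Let $c_i:=\lceil g\rho^{m-i}\rceil$ for $i=0,\dots,m$. Give the empty prefix the list $Q_1,\dots,Q_{c_0}$. For $i=1,\dots,m$, form a list for each distinct prefix $(y_1,\dots,y_i)$ of a point in $Y$: scan the list of $(y_1,\dots,y_{i-1})$ and take the first $c_i$ boxes whose $i$th side contains $y_i$, or all of them if there are fewer.

**F3** Let $\beta_g(y)$ be the least value of a box in the list of $y$, or $\infty$ if that list is empty. Keep in $Y$ the $\lfloor Cw^m/g\rfloor$ points with the largest $\beta_g(y)$, or all points if there are fewer. Break ties arbitrarily.

**F4** If some stored peaks lie in $Q$, add the one of largest value to $Y$. Return $Y$.

Later rounds use longer lists but have fewer points to test. The next lemma balances these two effects.

**Lemma 1.** *For any stored sequence and any box,* FILTER *returns $O^*(w^m/G)$ points of the box in time $O^*(\rho\,w^mG^\theta)$.*

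*Proof.* The size of the output follows from the last round. At the start of round $g$ we have $|Y|\le 2Cw^m/g$. There are thus at most $\min\{w^i,\,2Cw^m/g\}$ prefixes of length $i$, and each scans at most $c_{i-1}\le 2g\rho^{m-i+1}$ boxes. Using $w^\theta=\rho$, the number of tests at depth $i$ is at most

$$4C\rho^{m-i+1}\min\{gw^i,w^m\}\le 4C\rho^{m-i+1}(gw^i)^\theta(w^m)^{1-\theta}=4C\rho\,g^\theta w^m .$$

Grouping the points by prefix and executing F3 take $O^*(w^m)$ time per round. Step F4 reads $M\le 2G(w^m)^\theta\le 2G^\theta w^m$ records, where we used $G\le w^m$. □

We say that FILTER *succeeds* if its output contains the peak of $Q$. The following proof uses a symmetry argument of the kind familiar from sampling lemmas in geometric optimization (Gärtner and Welzl, 2001). The point here is that the argument survives the repeated truncation in F2.

**Lemma 2.** *If $Q,Q_1,\dots,Q_M$ are drawn independently from any one distribution on boxes, then* FILTER *succeeds with probability at least $1/2$.*

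*Proof.* Fix a round $g$. The rules in F2 and F3 define a list and a bound $\beta_g(y)$ for every point $y$, whether or not $y$ is still in $Y$. Call $y$ a *rival* if $y\in Q$ and $\beta_g(y)>v(Q)$. We first bound the expected number of rivals.

Extend $Q_1,\dots,Q_M$ to an infinite sequence of independent draws. A box *matches* a prefix if its first sides contain the respective entries of the prefix. Fix a point $y$ that belongs to $Q$ with positive probability. For $i=0,\dots,m$, let $\mathcal F_i$ consist of the first $c_i$ terms of the sequence that match $(y_1,\dots,y_i)$, and let $\tau_i$ be the index of the last of them.

By induction on $i$, the list of $(y_1,\dots,y_i)$ consists of the matching terms with index at most $\min\{\tau_0,\dots,\tau_i\}$. Choose $i$ so that $\tau_i$ is the least of $\tau_0,\dots,\tau_m$. Then the list of $y$ consists exactly of the members of $\mathcal F_i$ that contain $y$. Hence, if $y$ is a rival, at least one of the following $m+1$ events occurs:

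$$\mathcal E_i(y):\quad y\in Q,\ \text{ and }\ v(Q)<v(Q')\ \text{ for all } Q'\in\mathcal F_i \text{ with } y\in Q'.$$

Now fix $i$ and condition on $Q$ matching $(y_1,\dots,y_i)$. Then $Q$ and the members of $\mathcal F_i$ are $c_i+1$ independent boxes with a common distribution. At most one of them can contain $y$ and have a strictly smaller value than all the others that contain $y$. By symmetry,

$$\Pr[\mathcal E_i(y)]\le\frac{\Pr[Q\text{ matches }(y_1,\dots,y_i)]}{c_i+1}.$$

Every box matches $w^i$ prefixes of length $i$, and each prefix extends to $r^{m-i}$ points. Summing over $y$ therefore gives at most $w^ir^{m-i}/c_i\le w^m/g$. So the expected number of rivals is at most $(m+1)w^m/g$.

By Markov's inequality, round $g$ has more than $Cw^m/g$ rivals with probability at most $1/(2J)$. With probability at least $1/2$, this happens in none of the $J$ rounds. Assume so, and let $y^*$ be the peak of $Q$.

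If $y^*$ is the peak of a stored box, F4 adds it to the output. Otherwise, every stored box that contains $y^*$ has a value larger than $v(Q)$, so $y^*$ is a rival in every round. Step F3 prefers rivals to all other points of $Q$ and has room for all rivals. Thus $y^*$ is never removed. □

**Corollary 3.** *For every family $\mathcal Q$ of at most $3^n$ boxes there are $O(n)$ sequences of members of $\mathcal Q$ such that, for each $Q\in\mathcal Q$,* FILTER *succeeds with at least one of them. Given the records of the boxes, the sequences can be found in expected time $O^*(|\mathcal Q|\,\rho\,w^mG^\theta)$.*

*Proof.* Draw a sequence from the uniform distribution on $\mathcal Q$ and run FILTER on every member of $\mathcal Q$. By Lemma 2, the expected fraction of failures is at most $1/2$. So with probability at least $1/3$ the fraction is at most $3/4$. Redraw until this is the case, keep the sequence, and continue with the family of boxes on which it failed. □

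### 3.2 FRAMES AND ANCHORS

We now consider intervals of one fixed dimension $s$. Let $d<s$ be such that $u:=(n-d)/m$ and $e:=(s-d)/m$ are integers, and let $k\le e$ and $j\le u-e$ be positive integers. Put

$$K:=\binom nd\Big/\binom sd,\qquad w:=\binom ek,\qquad z:=\binom{u-e}{j},\qquad r:=\binom{u}{k+j}.$$

A *frame* is a partition $(D,V_1,\dots,V_m)$ of $V$ with $|D|=d$ and $|V_i|=u$ for all $i$. It *fits* an $s$-element set $E$ if $D\subseteq E$ and $|E\cap V_i|=e$ for all $i$.

**Lemma 4.** *There is a list of $O^*(K)$ frames such that every $s$-element subset of $V$ is fitted by one of them. It can be found in expected time $O^*(2^nK)$.*

*Proof.* Fix $E$. A uniformly random frame has $D\subseteq E$ with probability $1/K$. Given this, the vector of sizes $e_i=|E\cap V_i|$ takes at most $(n+1)^m$ values, with probabilities proportional to $\prod_i\binom u{e_i}$. By log-concavity of the binomial coefficients, the most likely value is $(e,\dots,e)$. So the frame fits $E$ with probability at least $K^{-1}(n+1)^{-m}$.

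A list of $\lceil nK(n+1)^m\rceil$ independent frames misses some $E$ with probability at most $2^n\exp(-n)$. We check the list exhaustively and redraw if necessary. □

Next, consider a single part $V_i$. For $a\subseteq V_i$, define the Hamming sphere

$$R(a):=\{y\subseteq V_i: |a\,\triangle\,y|=k+j\},$$

which has $r$ members. Let $I'$ be an $e$-dimensional interval over the ground set $V_i$. We say that $a$ is *near* $I'$ if it disagrees with the members of $I'$ on exactly $j$ fixed elements. In that case a member of $I'$ lies in $R(a)$ exactly when it differs from $a$ on $k$ free elements, so

$$|R(a)\cap I'|=w. \tag{2}$$

**Lemma 5.** *There is a family of $O^*(2^u/(wz))$ subsets of $V_i$, called* anchors*, such that for every $e$-dimensional interval $I'$ over $V_i$:*

*(a) the number of anchors near $I'$ is $O^*(2^e/w)$;*

*(b) every $y\in I'$ lies in $R(a)$ for some anchor $a$ near $I'$.*

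*The family can be found in expected time $O^*(8^u)$.*

*Proof.* Exactly $2^ez$ sets are near $I'$, and for each $y\in I'$ exactly $wz$ of them have $y$ on their sphere. If $wz\le 6n$, take all sets as anchors. Otherwise take each set independently with probability $6n/(wz)$.

For a given pair $(I',y)$, property (b) fails with probability at most $\exp(-6n)$. The number of anchors near $I'$ has mean $6n2^e/w$, and the total number has mean $6n2^u/(wz)$. Both means are at least $6n$. By the Chernoff bound, each count exceeds twice its mean with probability at most $\exp(-2n)$. There are at most $4^u+3^u+1$ bad events, so for large $n$ all are avoided with probability at least $1/2$. They can be checked in time $O^*(8^u)$. □

As all parts have size $u$, one family serves every part of every frame after relabeling.

### 3.3 FINDING THE TOP

Fix a frame. We identify a tuple $y=(y_1,\dots,y_m)$, where $y_i\subseteq V_i$, with the *cell*

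$$[\,y_1\cup\dots\cup y_m,\ \ y_1\cup\dots\cup y_m\cup D\,].$$

Its value $v(y)$ is the top of the cell. The cells partition $2^V$, so their values are distinct. A *site* of the frame is a tuple $a=(a_1,\dots,a_m)$ of anchors, one from each part.

Let $I=[A,B]$ have dimension $s$. The *frame of $I$* is the first frame in the list that fits $B\setminus A$. In this frame, $I$ is the union of the cells in $I_1\times\dots\times I_m$, where $I_i:=[A\cap V_i,B\cap V_i]$. A site $a$ of this frame is *near* $I$ if each $a_i$ is near $I_i$. By (2),

$$Q(I,a):=\prod_{i=1}^m\big(R(a_i)\cap I_i\big)$$

is then a box in $R(a_1)\times\dots\times R(a_m)$.

By Lemma 5(b), one of these boxes contains the cell of $\operatorname{top}(I)$. We call the first such site the *home* of $I$. The box of $I$ at its home has value $\operatorname{top}(I)$, so the three sets $A$, $B$, and $\operatorname{top}(I)$ serve as its record.

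**Algorithm TOP**

**T0** Construct the frames and anchors, and compute the tops of all intervals. For each site $a$ of each frame, apply Corollary 3 to the boxes $Q(I,a)$ of the intervals $I$ with this frame and this home. Keep only the frames, the anchors, and the resulting sequences of records.

**T1** Given an $s$-dimensional interval $I$, find its frame and list the sites near $I$.

**T2** For each such site $a$ and each sequence stored there, run FILTER on $Q(I,a)$.

**T3** Scan all members of the returned cells, and return the greatest.

**Lemma 6.** *Suppose that $w$, $r$, and $G$ satisfy the assumptions of Section 3.1. Then* TOP *returns $\operatorname{top}(I)$ for every $s$-dimensional interval $I$. It stores $O^*(\mathsf S)$ bits and answers a query in time $O^*(\mathsf T)$, where*

$$\mathsf S=K\,2^{n-d}\,G\Big(\frac{r}{w^2z}\Big)^m,\qquad \mathsf T=K+2^u+2^{s-d}\rho\,G^\theta+\frac{2^s}{G}.$$

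*Step T0 takes expected time $O^*(3^n\mathsf T+\mathsf S+8^u)$.*

*Proof.* All returned cells lie in $I$. The home of $I$ is among the listed sites, and one of its sequences makes FILTER return the cell of $\operatorname{top}(I)$. This proves correctness.

There are $O^*(K)$ frames, each with $O^*(2^{n-d}/(wz)^m)$ sites. A site holds $O^*(G\rho^m)$ records. We keep them in an array indexed by the number of the frame and the numbers of the $m$ anchors. The product of the three bounds is $O^*(\mathsf S)$.

Step T1 scans the frames and anchors in time $O^*(K+2^u)$. By Lemma 5(a), it yields $O^*(2^{s-d}/w^m)$ sites. By Lemma 1, each site takes time $O^*(\rho\,w^mG^\theta)$ and returns $O^*(w^m/G)$ cells, each with $2^d$ members. This gives $O^*(\mathsf T)$.

In T0, the top of an interval is the greater of the tops of its two halves, so all tops are found in time $O^*(3^n)$. The frame and home of one interval are found in time $O^*(K+2^u)$. Each interval is used in just one application of Corollary 3, so these applications take expected time $O^*(3^n\mathsf T)$ in total. □

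### 3.4 CHOOSING THE PARAMETERS

Table 1 lists four choices of the parameters. Together they handle all dimensions.

Table 1: Parameters and the resulting exponents, as defined in the proof of Theorem 7. The last six columns are rounded to five decimals.

| $\sigma$ | $\delta$ | $\gamma$ | $\hat K$ | $\hat w$ | $\hat z$ | $\hat r$ | $\hat{\mathsf S}$ | $\gamma\hat r/\hat w$ |
|---|---|---|---|---|---|---|---|---|
| .312 | .080 | .040 | .14594 | .19132 | .09301 | .36789 | .99817 | .07692 |
| .350 | .100 | .053 | .16690 | .19876 | .09194 | .36547 | .99592 | .09745 |
| .365 | .110 | .060 | .17764 | .20072 | .09149 | .36425 | .99895 | .10888 |
| .372 | .114 | .063 | .18114 | .20187 | .09128 | .36375 | .99887 | .11352 |

**Theorem 7.** *For every ranking there is a structure of $O(2^{0.999n})$ bits with which the top of any interval of dimension $s$ can be found deterministically in time*

$$O^*\big(2^{\max\{0.312n,\ s-0.063n\}}\big). \tag{3}$$

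*It can be built in expected time $O(3.8^n)$.*

*Proof.* By adding a bounded number of dummy elements, we may assume that $n$ is a large multiple of $10^6$. Sets are then ranked by their original elements, with ties broken lexicographically.

Let $m=1000$, $k=0.06n/m$, and $j=0.013n/m$. For each row of Table 1, build TOP for dimension $\sigma n$, with $d=\delta n$ and $G=2^{\gamma n}$. Write

$$L(x,y):=x\log x-y\log y-(x-y)\log(x-y).$$

By Stirling's formula, $K$, $w^m$, $z^m$, and $r^m$ are within polynomial factors of $2^{\hat Kn}$, $2^{\hat wn}$, $2^{\hat zn}$, and $2^{\hat rn}$, where

$$\begin{aligned}
\hat K&=L(1,\delta)-L(\sigma,\delta), & \hat w&=L(\sigma-\delta,\,0.06),\\
\hat z&=L(1-\sigma,\,0.013), & \hat r&=L(1-\delta,\,0.073).
\end{aligned}$$

Every row has $\gamma<\hat w<\hat r<2\hat w$, so Lemma 6 applies. The exponent of the storage is

$$\hat{\mathsf S}=1+\hat K-\delta+\gamma+\hat r-2\hat w-\hat z<0.999 .$$

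Since $\theta=\hat r/\hat w-1+o(1)$, the third term of $\mathsf T$ has exponent

$$\sigma-\gamma-\Big(\delta-\frac{\gamma\hat r}{\hat w}-\frac{\hat r-\hat w}{m}\Big)+o(1).$$

In every row, $\delta-\gamma\hat r/\hat w>0.0004$ and $(\hat r-\hat w)/m<0.0002$, so this exponent is less than $\sigma-\gamma$. So are $\hat K$ and $1/m$. Hence $\mathsf T=O(2^{(\sigma-\gamma)n})$. As $\sigma-\gamma\le0.309$ and $3\cdot2^{0.309}<3.8$, the construction time follows.

An interval of dimension $s\ge\sigma n$ splits into $2^{s-\sigma n}$ intervals of dimension $\sigma n$. Its top can thus be found in time $O^*(2^{s-\gamma n})$. If $s<0.312n$, we scan the interval. Otherwise we use the last row with $\sigma n\le s$. For the first three rows, the exponent is at most

$$0.350-0.040,\qquad 0.365-0.053,\qquad 0.372-0.060,$$

respectively, and none of these exceeds $0.312$. The fourth row gives time $O^*(2^{s-0.063n})$. □

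## 4 COUNTING AND SAMPLING

We now return to the weights. Range maxima have been connected to weighted range sampling before, in geometric settings (Afshani and Phillips, 2019). Our reduction combines standard tools: subsampling by hashing (Bar-Yossef et al., 2002), listing the best solutions by splitting (Lawler, 1972), and exact sampling from approximate counts (Jerrum et al., 1986). We give the details because the weights may have any range and the added storage must remain sublinear.

### 4.1 COUNTING

Let $0<\varepsilon\le1/2$ and $\kappa:=\lceil32/\varepsilon^2\rceil$. View $2^V$ as $\mathbb F_2^n$. For an affine map $h:\mathbb F_2^n\to\mathbb F_2^n$ and $\lambda=0,\dots,n$, let $\mathcal X_{h,\lambda}$ consist of the sets $S$ for which $h(S)$ begins with $\lambda$ zeros. For a family $\mathcal Y\subseteq2^V$, put

$$N_h(\mathcal Y):=2^\lambda\,|\mathcal Y\cap\mathcal X_{h,\lambda}|,$$

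where $\lambda$ is the least level with $|\mathcal Y\cap\mathcal X_{h,\lambda}|<\kappa$. If there is no such level, put $N_h(\mathcal Y):=0$. We apply this estimator to the families $\mathcal Y(I,x):=\{S\in I: f(S)>x\}$.

**Algorithm COUNT**

**C0** Choose $O(n)$ affine maps $h$ such that, for all $I$ and all $x\ge0$, the median $N(I,x)$ of the numbers $N_h(\mathcal Y(I,x))$ is within relative error $\varepsilon$ of $|\mathcal Y(I,x)|$. For each $h$ and $\lambda$, rank the sets by membership in $\mathcal X_{h,\lambda}$ (members being greater), then by weight, then lexicographically. Apply Theorem 7 to each ranking.

**C1** Given $I$, list its $\kappa$ greatest members in each ranking, or all its members if there are fewer.

**C2** Return $\hat f[I]:=\int_0^\infty N(I,x)\,dx$.

**Theorem 8.** *Let $1/\varepsilon$ be bounded by a polynomial in $n$. For every interval $I$,* COUNT *deterministically returns a value with $|\hat f[I]-f[I]|\le\varepsilon f[I]$ within the time bound (3). It stores $O^*(2^{0.999n})$ bits besides $f$, and C0 takes expected time $O^*(4^n)$.*

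*Proof.* We first show that the maps in C0 can be found. Fix $\mathcal Y$ and choose $h$ uniformly, so that its values are uniform and pairwise independent. If $|\mathcal Y|<\kappa$, then $N_h(\mathcal Y)$ is exact. Otherwise let $\mu_\lambda:=2^{-\lambda}|\mathcal Y|$, and let $\lambda^*$ be the level with $\kappa/4\le\mu_{\lambda^*}<\kappa/2$. By Chebyshev's inequality, the probability that $|\mathcal Y\cap\mathcal X_{h,\lambda}|$ deviates from $\mu_\lambda$ by more than $\varepsilon\mu_\lambda$ for some $\lambda\le\lambda^*$ is at most

$$\sum_{\lambda\le\lambda^*}\frac1{\varepsilon^2\mu_\lambda}\le\frac8{\varepsilon^2\kappa}\le\frac14 .$$

If no such deviation occurs, the count at level $\lambda^*$ is below $\kappa$. The estimator then uses a level $\lambda\le\lambda^*$ and has relative error at most $\varepsilon$.

The median over $O(n)$ independent maps fails with probability at most $4^{-n}/2$. A nonempty family $\mathcal Y(I,x)$ is determined by $I$ and a lightest member, so there are at most $\sum_I|I|=4^n$ such families. The maps therefore work for all families with probability at least $1/2$. We verify this in time $O^*(4^n)$ by going through each interval in order of weight, and redraw if necessary.

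The accuracy of $\hat f[I]$ now follows from $f[I]=\int_0^\infty|\mathcal Y(I,x)|\,dx$.

For C1, observe that removing one set from an interval leaves a disjoint union of at most $n$ smaller intervals, classified by the first free element on which a member differs from the removed set. We keep the unlisted part of $I$ as a pool of intervals with known tops, and repeatedly remove the greatest top. This takes $O(\kappa n)$ top queries per ranking, all on subintervals of $I$.

The listed sets determine $\min\{\kappa,|\mathcal Y(I,x)\cap\mathcal X_{h,\lambda}|\}$ for all $x$, $h$, and $\lambda$. Thus $N(I,x)$ is a known step function of $x$. It changes only at listed weights and vanishes from the largest one on, so C2 takes polynomial time. Finally, there are $O(n^2)$ rankings, which gives the storage bound. □

### 4.2 SAMPLING

From here on, $\varepsilon:=1/(8n)$. Suppose an interval $I$ of positive weight is the root of a tree of depth at most $n$, whose nodes are intervals. The children of each inner node partition it, and the leaves are singletons. Suppose also that each node has a fixed estimate $\hat f$ of its weight, with relative error at most $\varepsilon$.

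**Algorithm DESCEND**

**D1** Starting at the root, repeatedly move to a child with probability proportional to its estimate, until a leaf $\{S\}$ is reached. Let $\pi(S)$ be the product of the probabilities of these moves.

**D2** Return $S$ with probability $f(S)/(2\pi(S)\hat f[I])$. Otherwise go to D1.

**Lemma 9.** DESCEND *returns each $S\in I$ with probability exactly $f(S)/f[I]$. Each round returns a set with probability at least $4/9$.*

*Proof.* The probability of a move is at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$ times the ratio of the weights of the child and the parent. Hence

$$\pi(S)\ge(1-2\varepsilon)^n\frac{f(S)}{f[I]}\ge\frac34\cdot\frac{f(S)}{f[I]}.$$

Since $\hat f[I]\ge\frac78f[I]$, the number in D2 is at most $16/21$, so it is a valid probability. One round returns $S$ with probability $f(S)/(2\hat f[I])$. This is proportional to $f(S)$, and its sum over $S$ is at least $1/(2+2\varepsilon)\ge4/9$. □

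Our sampler follows GENERATE of Lehtinen and Koivisto (2026) as long as exact sums are cheap, and then switches to estimates.

**Algorithm SAMPLE**

**S1** While the dimension of $I$ exceeds $3n/8$, split $I$ on a free element, compute the weights of the two halves by (1), and replace $I$ by a half chosen in proportion to its weight.

**S2** Run DESCEND on the binary tree that splits $I$ on one free element at a time, with the estimates computed by COUNT.

**Theorem 10 (main result).** *For every $f\ge0$ and every interval of positive weight,* SAMPLE *draws from the exact distribution in expected time $O(2^{5n/16})$. Besides $f$, $\underline F$, and $\bar F$, it stores $O^*(2^{0.999n})$ bits, which can be computed in expected time $O^*(4^n)$. The answers to successive queries are independent.*

*Proof.* The probabilities in S1 telescope, so Lemma 9 shows that the output has the exact distribution. This holds for every outcome of the preprocessing. Since each query uses fresh randomness and leaves the structure unchanged, the answers are independent.

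Step S1 takes time

$$\sum_{s>3n/8}O\big(2^{(n-s)/2}\big)=O\big(2^{5n/16}\big).$$

A round of S2 makes $O(n)$ calls to COUNT, all in dimension at most $3n/8$. By (3), it takes time $O^*(2^{0.312n})$. The expected number of rounds is at most $9/4$, and $0.312<5/16$. The remaining bounds are those of Theorem 8. □

The time bound leaves room for $2^{\Omega(n)}$ rounds of S2, so it is exceeded only with doubly exponentially small probability.

Preprocessing can be shortened by dividing the input into independent pieces, a device also used by Larsen and Williams (2017).

**Corollary 11.** *Fix an integer $b\ge1$. After preprocessing in expected time $O^*(2^{(1+1/b)n})$, and with $o(2^n)$ bits besides $f$, $\underline F$, and $\bar F$, interval sampling queries can be answered exactly in expected time $O(2^{cn})$, where*

$$c=\frac13-\frac1{48(3b-2)} .$$

*Proof.* Partition $V$ into $b$ parts of size $n/b+O(1)$. For each part $P$ and each $X\subseteq V\setminus P$, apply Theorem 8 to the function $S\mapsto f(X\cup S)$ on $2^P$, with $\varepsilon=1/(8n)$. This takes expected time $O^*(2^{n-n/b}4^{n/b})$ and $O^*(2^{n-0.001n/b})$ bits.

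Let $I$ have dimension $s\le3n/8$. Take the first part that contains at least $s/b$ free elements, and let $s'$ be their number. Adding the estimates over the $2^{s-s'}$ choices of $X$ allowed by $I$ estimates $f[I]$ with relative error at most $\varepsilon$. By (3), the logarithm of the time is, up to $O(\log n)$, at most

$$\max\{s-s'+0.312n/b,\ \ s-0.063n/b\}\le(1-1/b)s+0.312n/b .$$

Run SAMPLE with these estimates and with the threshold $3n/8$ replaced by $\alpha n$, where $\alpha:=(8b-5)/(24b-16)\le3/8$. A direct calculation gives

$$\frac{1-\alpha}2=\Big(1-\frac1b\Big)\alpha+\frac5{16b}=c .$$

So S1 takes time $O(2^{cn})$, and S2 has a strictly smaller exponent. □

### 4.3 SAMPLING IN BLOCK COVERS

A block cover only samples from intervals $[\emptyset,B]$. For these, keeping all $n$ intermediate tables of the fast zeta transform would give a fast sampler, but would multiply the storage by $n$. We show that $O(1)$ bits per table entry, on average, are enough.

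**Theorem 12.** *After preprocessing in time $O(n2^n)$, and with $O(2^n)$ words besides $f$, one can sample exactly from any interval $[\emptyset,B]$ of positive weight in expected time $O(n^3)$.*

*Proof.* Let $V=\{1,\dots,n\}$ with $n\ge2$, and put $I_i(T):=[T\cap\{1,\dots,i\},\,T]$. Then $I_0(T)=[\emptyset,T]$ and $I_n(T)=\{T\}$. If $i+1\in T$, then $I_i(T)$ is the disjoint union of $I_{i+1}(T)$ and $I_{i+1}(T\setminus\{i+1\})$. Otherwise it equals $I_{i+1}(T)$. This recurrence yields the total weight $Z_i(T)$ and the largest weight $M_i(T)$ of every $I_i(T)$ in time $O(n2^n)$.

For each $i<n$ and each $T$ containing $i+1$, store one bit that indicates a half attaining $M_i(T)$. Following these bits recovers any $M_i(T)$ from $f$ in time $O(n)$.

Call $i$ a *checkpoint* if $i=n$ or $i$ is a multiple of $\lceil\log n\rceil$. For each checkpoint $i$ and each $T$ with $M_i(T)>0$, store the largest integer $p$ with

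$$(1+\varepsilon)^p\le Z_i(T)/M_i(T).$$

The ratio lies between $1$ and $2^n$, so $p=O(n^2)$. It occupies $O(\log n)$ bits and is found in time $O(\log n)$ by binary search in a table of powers. As there are $O(n/\log n)$ checkpoints, each $T$ needs $O(n)$ time and $O(n)$ bits, that is, $O(1)$ words.

At a checkpoint, $(1+\varepsilon)^pM_i(T)$ estimates $Z_i(T)$ with relative error at most $\varepsilon$ and is computed in time $O(n)$. If $M_i(T)=0$, the estimate is $0$. Run DESCEND from $I_0(B)$, letting the children of $I_i(T)$ be the intervals $I_{i'}(T\setminus X)$, where $i'$ is the next checkpoint and $X\subseteq T\cap\{i+1,\dots,i'\}$. A node has fewer than $2n$ children, so a round takes time $O(n^3)$. Lemma 9 completes the proof. □

Applying this to each block improves the bound $O(2^{t/3})$ of Lehtinen and Koivisto (2026, Corollary 5).

**Corollary 13.** *In a block cover with maximum block size $t$, a subset of the query set can be drawn from the selected block in expected time $O(t^3)$. The storage remains $O(2^t)$ words and the preprocessing time $O(t2^t)$ per block.*

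## 5 CONCLUDING REMARKS

We have shown that $1/3$ is not the best possible exponent for interval sampling in linear space. Maxima and approximate sums over intervals of dimension up to $3n/8$ can be found in time $O^*(2^{0.312n})$ with sublinear extra storage, and this suffices for exact sampling from every interval in expected time $O(2^{5n/16})$.

Compared with the sampler of Lehtinen and Koivisto, ours needs more preprocessing, and its time bound holds in expectation and with overwhelming probability rather than on every run. The gain for general intervals is also purely asymptotic, since the polynomial factors in Section 3 are far too large for practical block sizes. The structure of Theorem 12 has no such factors, but we have not evaluated it empirically.

Two questions seem natural. First, can *exact* interval sums be computed in linear space with an exponent below $1/3$? Our filter discards light parts of the query, which an exact sum cannot ignore. Second, how small can the sampling exponent be? We know of no lower bound suggesting that $5/16$ is optimal.
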